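\documentclass[journal,onecolumn,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Am}{\bm{A}}
\newcommand{\Ah}{\hat{\bm{A}}}
\newcommand{\av}{\bm{a}}
\newcommand{\ah}{\hat{\bm{a}}}
\newcommand{\bv}{\bm{b}}
\newcommand{\ev}{\bm{e}}
\newcommand{\gv}{\bm{g}}
\newcommand{\hv}{\bm{h}}
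\newcommand{\qv}{\bm{q}}
\newcommand{\sv}{\bm{s}}
\newcommand{\uv}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\wv}{\bm{w}}
\newcommand{\xv}{\bm{x}}
\newcommand{\yv}{\bm{y}}
\newcommand{\zv}{\bm{z}}
\newcommand{\alv}{\bm{\alpha}}
\newcommand{\thv}{\bm{\theta}}
\newcommand{\etv}{\bm{\eta}}
\newcommand{\omv}{\bm{\omega}}
\newcommand{\xiv}{\bm{\xi}}
\newcommand{\zev}{\bm{\zeta}}
\newcommand{\nuv}{\bm{\nu}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{\huge Smoothed Complexity of the sGMC Solution Map on Low-Dimensional Parameter Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scaled generalized minimax concave (sGMC) model is a convex, debiased extension of LASSO whose solution is piecewise linear in the observation $\yv$ and the regularization parameter $\lambda$. For an $m\times n$ sensing matrix, Zhang and Yamada bounded the number of linear zones by $3^{2n}$ and suggested that a low-dimensional set of parameters should meet far fewer. We prove this in the sense of smoothed analysis. Let a bounded matrix and a bounded observation receive Gaussian perturbations of size $\sigma\leq1$. Then, with probability at least $1-\delta$, the solutions for a bounded $d$-dimensional family of observations, for all $\lambda>0$ and for all concavity parameters $\rho\in[0,1]$ together have at most $(2mn/(\sigma\delta))^{O(d+1)}$ sign patterns. This requires no sparsity and no relation between $m$ and $n$. A bound in expectation holds when $|m-n|$ exceeds a constant multiple of $d+1$. The proof rests on an isolation lemma for min-max problems in which both players receive the same random perturbation. We also prove that, for fixed $\rho<1$ and data with a density, the extended least angle regression (E-LARS) algorithm is almost surely correct. Finally, for Gaussian matrices, bounded signal-to-noise ratio and fixed $\rho\in(0,1)$, the sparse part of the regularization path typically has $O(m\log^3(m+n))$ kinks. This part is the whole path when $n/m$ is at most a constant below one.
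\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Sparse least-squares estimators recover a vector from an observation $\yv\in\R^m$ and a sensing matrix $\Am\in\R^{m\times n}$ by solving
\begin{equation}\label{eq:ls}
\underset{\xv\in\R^n}{\text{minimize}}\;\;\frac12\norm{\yv-\Am\xv}^2+\lambda\Psi(\xv).
\end{equation}
The choice $\Psi=\norm{\cdot}_1$ gives LASSO \cite{tibshirani1996}. Its solution is piecewise linear in $\lambda$, and least angle regression (LARS) \cite{osborne2000,efron2004} computes one piece per iteration. To reduce the bias of LASSO while keeping (\ref{eq:ls}) convex, Selesnick \cite{selesnick2017} introduced the generalized minimax concave penalty. With its customary steering matrix, (\ref{eq:ls}) becomes the sGMC model
\begin{equation}\label{eq:sgmc}
\min_{\xv\in\R^n}\max_{\zv\in\R^n}\;\;\frac12\norm{\yv-\Am\xv}^2+\lambda\norm{\xv}_1-\lambda\norm{\zv}_1-\frac\rho2\norm{\Am(\xv-\zv)}^2 .
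\end{equation}
The objective is convex-concave for $\rho\in[0,1]$, and $\rho=0$ is LASSO.

For $\rho<1$, Zhang and Yamada \cite{zy} proved that the min-norm saddle point of (\ref{eq:sgmc}) is continuous and piecewise linear jointly in $(\yv,\lambda)$. Each linear zone is a convex cone labelled by a sign pattern of $(\xv,\zv)$, and their E-LARS algorithm passes from a zone to its neighbors. Two questions decide whether this description can be used in computation.
\begin{enumerate}[label=(\alph*)]
\item How many zones does a user have to visit? The bound in \cite{zy} is $3^{2n}$. Remarks 5 and 10 there argue informally that a line, or a low-dimensional manifold of parameters, should meet far fewer.
\item Does E-LARS find the right neighbor? Its correctness is proved under a ``one-at-a-time'' assumption or a weaker variant. Remark 9 of \cite{zy} supports this assumption by a heuristic.
\end{enumerate}
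A favorable answer to (a) cannot hold for all data, since a single LASSO path can have $(3^n+1)/2$ pieces \cite{mairal2012}. We answer both questions for randomly perturbed data.

\subsection{Our Contributions}

\begin{enumerate}[label=\arabic*)]
\item We count the sign patterns that occur when the observation ranges over a bounded $d$-dimensional family and $(\lambda,\rho)$ ranges over all of $(0,\infty)\times[0,1]$. Under Gaussian perturbations of a bounded pair $(\Am,\yv)$, their number is with high probability polynomial in the dimensions and the inverse perturbation size, of degree $O(d+1)$ (Thm.~\ref{thm:smoothed}). The degree must grow linearly in $d$. The underlying result (Thm.~\ref{thm:main}) needs randomness only in $\yv$ and in the lengths of the columns of $\Am$. It then depends polynomially on the inverse of the smallest nonzero singular value. No submatrix has to be well conditioned.

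\item For fixed $\rho<1$ and $(\Am,\yv)$ with a density, the one-at-a-time assumption holds almost surely along any prescribed line, and outside a set of codimension two on any prescribed polyhedron (Thm.~\ref{thm:generic}). On smoothed data, E-LARS therefore computes the exact solution map on a polyhedron of fixed dimension with polynomially many updates, with high probability.

\item For standard Gaussian $\Am$, bounded signal-to-noise ratio and fixed $\rho\in(0,1)$, we bound the number of kinks of the regularization path nearly linearly in $m$, up to an explicit support size (Thm.~\ref{thm:linear}). If $n=O(m)$, this size can be any fixed fraction of $m$ below one.
\end{enumerate}

The obstacle throughout is that every column of $\Am$ serves both $\xv$ and $\zv$. When $x_j$ is about to become nonzero, $z_j$ may already be nonzero, and then the solution already depends on column $j$. One cannot delete that column and use its independence, as one does for LASSO. Moreover, any perturbation of the data acts on the two players at once. Lemma~\ref{lem:iso} shows that such a shared perturbation still isolates the choice of each player separately.

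\subsection{Related Works}

Rosset and Zhu \cite{rosset2007} reported that LARS-type methods take $O(m)$ steps in practice. In the framework of smoothed analysis \cite{spielman2004}, Li and Singer \cite{li2018} proved for $m\geq n$ that the LASSO path has $O(m^{1.1}(n/(\delta\sigma))^6)$ pieces with probability $1-\delta$, in their normalization of $\sigma$. Sharma \cite[Thm.~5.9]{sharma2026} recently bounded the expected number by $mn^{5/2}\sigma^{-2}$ up to a logarithmic factor, using conditioning on columns and a Gaussian zero-crossing identity. These are the closest results to ours. They concern $\rho=0$ and the single parameter $\lambda$. We do not optimize the exponent in Thm.~\ref{thm:smoothed}, and it does not improve theirs in that case. We take from \cite{li2018} the idea that many pieces in a small region force many nearly degenerate coordinates. Step 2 of Sec.~\ref{sec:proof:linear} is a zero-crossing argument of the kind used in \cite{sharma2026}. We know of no earlier subexponential bound in a smoothed or random model for $\rho>0$.

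Rescaling the columns of $\Am$ translates the facets of the dual polytope. Kelner and Spielman \cite{kelner2006} used such translations to bound planar shadows of well-rounded polytopes. Smoothed bounds with several parameters are known for discrete linear optimization \cite{kelner2007,moitra2012}. Lemma~\ref{lem:iso} is a two-player relative of the isolation lemma \cite{mvv1987} and its use in smoothed analysis \cite{beier2006}. Its proof combines Minty's parametrization of monotone graphs \cite{minty1962} with the interchangeability of saddle points, which for the sGMC model appears in \cite[Thm.~1(d)]{zy}.

\subsection{Paper Organization}

Sec.~\ref{sec:notation} fixes notation. Sec.~\ref{sec:count} states the counting theorems, and Sec.~\ref{sec:elars} states the results on E-LARS. Sec.~\ref{sec:proof:main} and Sec.~\ref{sec:proof:linear} prove Thm.~\ref{thm:main} and Thm.~\ref{thm:linear}. Sec.~\ref{sec:conclusion} concludes. The appendices contain the quoted facts and the remaining proofs.

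\section{Notations}\label{sec:notation}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\partial$ for the subdifferential. The columns of $\Am$ are $\av_1,\dots,\av_n$, its column space is $\Col(\Am)$, and $\Pi$ is the orthogonal projector onto $\Col(\Am)$. For an index set $J$, $\Am_J$ and $\xv_J$ are the corresponding submatrix and subvector. For a compact set $H$, $\cov(H,\epsilon)$ is the least number of closed balls of radius $\epsilon$ with centers in $H$ that cover $H$. Lebesgue measure is $\vol$, and $\varphi$ is the standard normal density. A standard Gaussian vector or matrix has independent $N(0,1)$ entries.

The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute, except in Thm.~\ref{thm:linear} and Sec.~\ref{sec:proof:linear}.

\section{The Number of Sign Patterns}\label{sec:count}

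\subsection{The Optimality Condition}

A \emph{solution} for $(\yv,\lambda,\rho)$ is a saddle point $\wv=(\xv,\zv)$ of (\ref{eq:sgmc}), and its \emph{sign pattern} is $\sign(\wv)\in\{+1,0,-1\}^{2n}$. Define the residuals
\begin{equation}\label{eq:res}
\vv\coloneqq\rho\Am(\xv-\zv),\qquad \uv\coloneqq\yv-\Am\xv+\vv .
\end{equation}

\begin{lemma}\label{lem:opt}
Let $\lambda>0$ and $\rho\in[0,1]$. Then $(\xv,\zv)$ is a solution if and only if
\begin{equation}\tag{OPT}\label{eq:opt}
\Am^\top\uv\in\lambda\,\partial\norm{\xv}_1,\qquad \Am^\top\vv\in\lambda\,\partial\norm{\zv}_1 .
\end{equation}
Every solution satisfies $\ip{\uv}{\vv}\geq\norm{\vv}^2$, $\norm{\vv}\leq\rho\norm{\yv}$ and $\norm{\uv}\leq2\norm{\yv}$.
\end{lemma}
\begin{IEEEproof}
(\ref{eq:opt}) is the first-order condition of (\ref{eq:sgmc}); see also \cite[Lemma 1]{zy}. The claims about $\vv$ are trivial if $\rho=0$. Otherwise put $\kappa\coloneqq(1-\rho)/\rho$, so that
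\begin{equation}\label{eq:fits}
\Am\xv=\yv-\uv+\vv,\qquad \Am\zv=\yv-\uv-\kappa\vv .
\end{equation}
Monotonicity of the subdifferential gives $\ip{\uv-\vv}{\Am(\xv-\zv)}\geq0$, which is the first inequality. Hence $0\leq\ip{\vv}{\Am\zv}\leq\ip{\vv}{\yv}-\norm{\vv}^2/\rho$, which gives the second. For every $\rho$, the third follows from $0\leq\ip{\uv}{\Am\xv}=\ip{\uv}{\yv+\vv}-\norm{\uv}^2$.
\end{IEEEproof}

\begin{definition}
For a compact set $H\subset\R^m$, let $N(H)$ be the number of distinct sign patterns among all solutions for all $(\yv+\hv,\lambda,\rho)$ with $\hv\in H$, $\lambda>0$ and $\rho\in[0,1]$.
\end{definition}

The set $H$ is always chosen before the random data. For each $\rho<1$, $N(H)$ bounds the number of linear zones needed to describe the solution map on $(\yv+H)\times(0,\infty)$. In particular, $N(\{\mathbf0\})$ bounds the number of pieces of the regularization path for all these $\rho$ simultaneously.

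\subsection{Arbitrary Column Directions}

\begin{assumption}\label{as:main}
Let $M\geq\max\{2,n\}$.
\begin{enumerate}[label=(\alph*)]
\item $\av_j=r_j\ah_j$, where $\Ah=[\ah_1,\dots,\ah_n]$ is a fixed matrix with unit columns whose smallest nonzero singular value is at least $1/M$.
\item The lengths $r_j>0$ are independent and have densities bounded by $M$.
\item $\yv=\bar\yv+\Am\xv_0+\sigma_2\ev$, where $\bar\yv,\xv_0$ are fixed, $\sigma_2\geq1/M$, and $\ev$ is standard Gaussian and independent of the lengths.
\end{enumerate}
We denote by $\cE$ the event that $\norm{\yv}\leq M$ and $1/M\leq r_j\leq M$ for all $j$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, every compact $H\subset\{\hv\mid\norm{\hv}\leq M\}$ satisfies
\[
\big(\E[N(H)^2\one_{\cE}]\big)^{1/2}\leq M^{C}\cov(H,M^{-C}).
\]
\end{theorem}

The matrix $\Ah$ may have repeated or nearly parallel columns. The count includes arbitrarily small $\lambda$ and the endpoint $\rho=1$, which is excluded in \cite{zy}.

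\subsection{Smoothed Sensing Matrices}

\begin{theorem}\label{thm:smoothed}
Let $\Am=\bar\Am+\sigma_1\bm G$ and $\yv=\bar\yv+\Am\xv_0+\sigma_2\ev$, where $\bm G,\ev$ are independent and standard Gaussian and $0<\sigma\leq\sigma_1,\sigma_2\leq1$. Let $\Gamma\geq1$. Suppose that the columns of $\bar\Am$ have norm at most $1$, and that $\bar\yv$, $\xv_0$ and the points of the compact set $H$ have norm at most $\Gamma$. Suppose also that $\cov(H,\epsilon)\leq(3\Gamma/\epsilon)^d$ for $0<\epsilon\leq1$. Put $P\coloneqq2mn\Gamma/\sigma$. Then the following holds:
\begin{enumerate}[label=(\alph*)]
\item For all $m,n$ and $\delta\in(0,1)$, we have $N(H)\leq(P/\delta)^{C(d+1)}$ with probability at least $1-\delta$.
\item If $|m-n|\geq C(d+1)$, then $\E N(H)\leq P^{C(d+1)}$.
\end{enumerate}
\end{theorem}

The proof is in Appx.~\ref{app:smoothed}. The covering condition holds for subsets of $d$-dimensional affine spaces. With a suitable $\Gamma$, it also holds for Lipschitz images of $[0,1]^d$.

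\begin{remark}[The exponent must be linear in $d$]
Let $m=n=dq$, $\bar\Am=\bm I$, $\bar\yv=\xv_0=\mathbf0$ and $\sigma_1=\sigma_2=n^{-4}$. Split the coordinates into $d$ blocks of size $q$. Let $\hv_i$ equal $n^{-3/2}(1,\dots,q)$ on block $i$ and zero elsewhere, and put $H=\{\sum_it_i\hv_i\mid t_i\in[0,1]\}$. Take $\rho=0$, $\lambda=n^{-3/2}/2$ and $t_i\in\{1,1/3,\dots,1/(2q-1)\}$. Thresholding the resulting vectors $\hv$ at $\lambda$ gives $q^d$ supports, each with margin at least $n^{-5/2}/4$. The LASSO solution is the soft threshold of $\xv+\Am^\top(\yv+\hv-\Am\xv)$, which is within $O(n^{-7/2})$ of $\hv$ for all $\hv\in H$ with probability tending to one. In that event $N(H)\geq(n/d)^d$.
\end{remark}

\begin{remark}[An unperturbed observation]
For $H=\{\mathbf0\}$, part (a) also holds when $\yv$ is a fixed unit vector. Put $\yv'=\yv+\sigma_2\ev$ with $\sigma_2=\delta\sigma_1/\sqrt{mn}$. Choose an orthogonal $\bm O$, depending only on $\ev$, with $\bm O\yv'=\norm{\yv'}\yv$ and $\norm{\bm O-\bm I}\leq2\sigma_2\norm{\ev}$. The data $(\Am,\yv')$ and $(\bm O\Am,\yv)$ give the same set of patterns. Given $\ev$, the matrices $\bm O\Am$ and $\Am$ are Gaussian with the same covariance, and their laws differ by at most $\sigma_2\norm{\ev}\sqrt n/\sigma_1$ in total variation. This has mean at most $\delta$. It remains to replace $\delta$ by $\delta/2$ and enlarge $C$.
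\end{remark}

\section{Extended Least Angle Regression on Random Data}\label{sec:elars}

\subsection{Almost Sure Correctness}

Fix $\rho\in[0,1)$. Let $\cT$ be the part with $\lambda>0$ of a fixed convex polyhedron of pairs $(\hv,\lambda)$, and let $d\geq1$ be its dimension. By (\ref{eq:opt}), the points of $\cT$ at which a solution for $(\yv+\hv,\lambda,\rho)$ has a given pattern form a convex set. We call this set a \emph{cell} if it has dimension $d$.

The coordinate $x_j$ is \emph{degenerate} if $x_j=0$ and $|\av_j^\top\uv|=\lambda$. Likewise, $z_j$ is degenerate if $z_j=0$ and $|\av_j^\top\vv|=\lambda$. At a boundary point of a cell, the E-LARS update \cite[Procedure 1]{zy} changes the pattern of the cell in every degenerate coordinate. A nonzero sign becomes zero, and a zero becomes the sign of the corresponding correlation.

\begin{theorem}\label{thm:generic}
If $(\Am,\yv)$ has a density, then almost surely the following holds:
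\begin{enumerate}[label=(\alph*)]
\item The solution is unique throughout $\cT$. The points of $\cT$ with two or more degenerate coordinates form a semialgebraic set of dimension at most $d-2$, which is empty if $d=1$.
\item Let a point of the relative interior of $\cT$ lie outside this set and on the boundary of a cell. Then exactly one other cell touches the point, and the E-LARS update returns its pattern by changing one coordinate.
\end{enumerate}
\end{theorem}

The proof is in Appx.~\ref{app:generic}.

\begin{corollary}
Let $(\Am,\yv)$ be as in Thm.~\ref{thm:smoothed}, and let $\norm{\hv}\leq\Gamma$ on $\cT$. Starting from any cell, apply one E-LARS update at a generic point of each interior facet of each cell found. With probability at least $1-\delta$, this finds all cells within $(P/\delta)^{C(d+1)}$ updates.
\end{corollary}
\begin{IEEEproof}
A semialgebraic set of dimension at most $d-2$ does not disconnect the relative interior of $\cT$, so the search reaches every cell. A cell has at most $4n$ interior facets by (\ref{eq:opt}). Thm.~\ref{thm:smoothed} bounds the number of cells.
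\end{IEEEproof}

\subsection{Nearly Linear Complexity for Gaussian Matrices}

A \emph{kink} of the regularization path is a value of $\lambda$ at which the sign pattern changes. By Thm.~\ref{thm:generic}, each kink costs one E-LARS iteration.

\begin{theorem}\label{thm:linear}
Fix $\rho,\gamma\in(0,1)$ and $\Gamma\geq1$. Let $\Am,\ev$ be independent and standard Gaussian, and let $\yv=\Am\xv_0+\ev$ with $\norm{\xv_0}\leq\Gamma$. Let the integer $k$ satisfy
\[
2\leq k\leq\min\{n,(1-\gamma)m\},\qquad \log\binom nk\leq m/\gamma .
\]
Let $K_k$ count the kinks such that, on both adjacent pieces, each of $\xv$ and $\zv$ has at most $k$ nonzero entries. Then $K_k\geq k$ almost surely, and there is an event $\cG$ with $\Prob(\cG)\geq1-1/m$ such that
\[
\E[K_k\one_{\cG}]\leq C\,m\log^3(m+n),
\]
where $C$ depends only on $\rho,\gamma,\Gamma$.
\end{theorem}

If $n\leq(1-\gamma)m$, the choice $k=n$ counts every kink. The upper and lower bounds agree up to the logarithmic factor whenever $k$ is proportional to $m$.

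\section{Proof of Theorem \ref{thm:main}}\label{sec:proof:main}

We begin with the isolation lemma. A pair $(X,Z)\in\cX\times\cZ$ is a \emph{$\delta$-saddle point} of a function $L$ on $\cX\times\cZ$ if
\[
L(X,Z')\leq L(X',Z)+\delta\quad\text{for all }(X',Z')\in\cX\times\cZ .
\]

\begin{lemma}[Isolation lemma for two players]\label{lem:iso}
Let $\cX,\cZ$ be compact subsets of Euclidean spaces, $B\geq1$ and $\delta\in(0,1]$. Let $L_0:\cX\times\cZ\to\R$, $\phi:\cX\to[-B,B]^\ell$ and $\psi:\cZ\to[-B,B]^\ell$ be continuous, and put
\[
L_{\xiv}(X,Z)\coloneqq L_0(X,Z)+\ip{\xiv}{\phi(X)-\psi(Z)} .
\]
Let $\cB$ be the set of $(\xiv,\zev)\in[-B,B]^\ell\times\R^\ell$ such that $L_{\xiv}$ has a $\delta$-saddle point $(X,Z)$ with $\norm{\zev-\phi(X)}_\infty\leq\delta$. Then
\[
\vol(\cB)\leq\big(8B\sqrt{8\ell B\delta}\big)^\ell .
\]
The same bound holds with $\psi(Z)$ in place of $\phi(X)$ in the definition of $\cB$.
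\end{lemma}
\begin{IEEEproof}
Let $\cB'$ be the set of $(\xiv,\zev)\in[-B,B]^\ell\times\R^\ell$ such that $L_{\xiv}$ has a $2\delta$-saddle point with $\norm{\zev-\phi(X)-\psi(Z)}_\infty\leq\delta$. Both sets are compact.

If $(X,Z)$ and $(\tilde X,\tilde Z)$ are $\delta$-saddle points of $L_{\xiv}$, then for all $(X',Z')$,
\[
L_{\xiv}(X,Z')\leq L_{\xiv}(\tilde X,Z)+\delta\leq L_{\xiv}(X',\tilde Z)+2\delta .
\]
So $(X,\tilde Z)$ is a $2\delta$-saddle point. Keeping $\tilde Z$ fixed, we see that the section of $\cB'$ at $\xiv$ contains a translate of the section of $\cB$. For the version with $\psi$, keep $X$ fixed instead. In both cases $\vol(\cB)\leq\vol(\cB')$.

Now take two points $(\xiv,\zev),(\tilde\xiv,\tilde\zev)\in\cB'$, with $2\delta$-saddle points $(X,Z),(\tilde X,\tilde Z)$. Adding the inequalities $L_{\xiv}(X,\tilde Z)\leq L_{\xiv}(\tilde X,Z)+2\delta$ and $L_{\tilde\xiv}(\tilde X,Z)\leq L_{\tilde\xiv}(X,\tilde Z)+2\delta$ cancels $L_0$ and gives
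\[
\ip{\xiv-\tilde\xiv}{\phi(X)+\psi(Z)-\phi(\tilde X)-\psi(\tilde Z)}\leq4\delta .
\]
Hence $\ip{\xiv-\tilde\xiv}{\zev-\tilde\zev}\leq4\delta+4\ell B\delta\leq8\ell B\delta$. If $\zev-\xiv=\tilde\zev-\tilde\xiv$, this reads $\norm{\xiv-\tilde\xiv}^2\leq8\ell B\delta$. Thus each value of $\zev-\xiv$ confines $\xiv$ to a cube of side $\sqrt{8\ell B\delta}$. Moreover, $\zev-\xiv\in[-4B,4B]^\ell$ on $\cB'$. The map $(\xiv,\zev)\mapsto(\xiv,\zev-\xiv)$ preserves volume, so Fubini's theorem gives the bound.
\end{IEEEproof}

The proof of Thm.~\ref{thm:main} has three steps:
\begin{enumerate}[label=\arabic*)]
\item \textbf{Step 1:} we represent all $(\lambda,\rho)$ by a Lipschitz family of convex-concave functions with a compact parameter set.
\item \textbf{Step 2:} we use Lemma~\ref{lem:iso} to show that an approximate saddle point is unlikely to have many nearly degenerate columns.
\item \textbf{Step 3:} we show that many sign patterns in a small ball produce such a point, and then cover the parameter set by balls.
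\end{enumerate}

\subsection{Step 1: Pass to a Compact Family of Saddle Functions}

In this section we replace $x_j,z_j$ by $r_jx_j,r_jz_j$, which preserves signs. The matrix becomes $\Ah$, and the $\ell_1$-norm becomes $\norm{\xv}_{\omv}\coloneqq\sum_j\omega_j|x_j|$ with $\omega_j\coloneqq1/r_j$. On $[1/M,M]$ the density of $\omega_j$ is at most $M^3$.

For $\rho>0$, put $\thv=\Pi\uv/\lambda$, $\etv=\vv/\lambda$ and $\mu=\lambda(1-\rho)/\rho$. By (\ref{eq:opt}) and (\ref{eq:fits}), a solution for $(\yv+\hv,\lambda,\rho)$ satisfies
\begin{equation}\tag{SYS}\label{eq:sys}
\begin{aligned}
\Ah\xv&=\Pi(\yv+\hv)-\lambda\thv+\lambda\etv, &\qquad \Ah^\top\thv&\in\partial\norm{\xv}_{\omv},\\
\Ah\zv&=\Pi(\yv+\hv)-\lambda\thv-\mu\etv, &\qquad \Ah^\top\etv&\in\partial\norm{\zv}_{\omv},
\end{aligned}
\end{equation}
with $\thv,\etv\in\Col(\Ah)$. We consider (\ref{eq:sys}) on the parameter set
\[
\cP\coloneqq\{(\hv,\lambda,\mu)\mid\norm{\hv}\leq M,\ 0\leq\lambda,\mu\leq5M^2\}.
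\]

\begin{lemma}\label{lem:compact}
On $\cE$, every pattern counted by $N(H)$ is the pattern of a solution of (\ref{eq:sys}) at a point of $\cP$ with $\hv\in H$.
\end{lemma}
\begin{IEEEproof}
Lemma~\ref{lem:opt} gives $\norm{\thv}\leq4M/\lambda$ and $\norm{\etv}\leq2M/(\lambda+\mu)$, with $\etv=\mathbf0$ if $\rho=0$. Recall that $\omega_j\geq1/M$. If $\lambda\geq5M^2$, the pattern is therefore zero. The zero pattern occurs at $\lambda=5M^2$ with $\thv=\Pi(\yv+\hv)/\lambda$ and $\etv=\mathbf0$.

It remains to treat $\lambda<5M^2$ with $\rho=0$ or $\mu>5M^2$. Then $\zv=\mathbf0$ and $\rho<1$. The vector $\tilde\xv=(1-\rho)\xv$ satisfies $\Ah\tilde\xv=\Pi(\yv+\hv)-\lambda\thv$. Since $\ip{\thv}{\Ah\tilde\xv}\geq0$, we have $\norm{\Ah\tilde\xv}\leq2M$. With $\mu_0=5M^2$, the quadruple $((1+\lambda/\mu_0)\tilde\xv,\mathbf0,\thv,\Ah\tilde\xv/\mu_0)$ solves (\ref{eq:sys}) at $(\hv,\lambda,\mu_0)$ and has the same pattern.
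\end{IEEEproof}

Give $X=(\xv,\etv)$ to the minimizing player and $Z=(\zv,\thv)$ to the maximizing player. For $p=(\hv,\lambda,\mu)\in\cP$, define
\begin{equation}\label{eq:L}
\begin{aligned}
L^p(X,Z)\coloneqq{}&\norm{\xv}_{\omv}-\norm{\zv}_{\omv}+\ip{\thv}{\yv+\hv-\Ah\xv}-\ip{\etv}{\yv+\hv-\Ah\zv}\\
&-\frac\lambda2\norm{\thv}^2+\lambda\ip{\thv}{\etv}+\frac\mu2\norm{\etv}^2 .
\end{aligned}
\end{equation}
This function is convex in $X$ and concave in $Z$. With $\thv,\etv$ restricted to $\Col(\Ah)$, its saddle point condition is (\ref{eq:sys}).

On $\cE$, all solutions of (\ref{eq:sys}) over $\cP$ are bounded by a power of $M$. Indeed, $\norm{\Ah^\top\thv}_\infty\leq M$ and Assumption~\ref{as:main}(a) give $\norm{\thv}\leq M^3$, and likewise $\norm{\etv}\leq M^3$. Then $\norm{\xv}_{\omv}=\ip{\thv}{\Ah\xv}$ and $\norm{\zv}_{\omv}=\ip{\etv}{\Ah\zv}$ are at most $M^C$. Fix $B=M^C$ such that the solutions lie in $\cX\times\cZ$, where
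\[
\cX=\cZ\coloneqq[-B,B]^n\times\{\thv\in\Col(\Ah)\mid\norm{\thv}\leq B\}.
\]
These sets are convex, compact and nonrandom. On $\cE$, the function $L^p(X,Z)$ is $M^C$-Lipschitz in $(p,X,Z)\in\cP\times\cX\times\cZ$.

\subsection{Step 2: Bound the Probability of Many Nearly Degenerate Columns}

We call column $j$ \emph{$\delta$-tight} at $(X,Z)$ in either of the following cases.
\begin{itemize}
\item \emph{Idle:} $|x_j|,|z_j|\leq\delta$, and a specified one of the four numbers $\pm\ah_j^\top\thv$, $\pm\ah_j^\top\etv$ is within $\delta$ of $\omega_j$.
\item \emph{Busy:} for specified signs $s_1,s_2\in\{\pm1\}$, both $s_1\ah_j^\top\thv$ and $s_2\ah_j^\top\etv$ are within $\delta$ of $\omega_j$, and a specified one of $|x_j|,|z_j|$ is at most $\delta$.
\end{itemize}
The possible specifications define $4+8=12$ \emph{kinds} of tight column.

\begin{lemma}\label{lem:tight}
Fix $p\in\cP$, $\delta>0$, a kind, and a set $J$ of $\ell$ columns. The probability that $\cE$ holds and that $L^p$ has a $\delta$-saddle point at which every $j\in J$ is $\delta$-tight of this kind is at most $(M^C\sqrt\delta)^\ell$.
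\end{lemma}
\begin{IEEEproof}
We may assume that $\delta$ is below a fixed negative power of $M$, since otherwise the bound exceeds one. Condition on the weights outside $J$ and on the component $\yv^\perp$ of $\yv$ orthogonal to $V\coloneqq\Col(\Ah_J)$. These are independent of $\omv_J$ and of the component of $\ev$ in $V$. Hence the conditional density of $(\omv_J,\yv)$ on $[1/M,M]^\ell\times(\yv^\perp+V)$ is at most $M^{4\ell}$.

Let $\mathcal U$ be the set of $(\omv_J,\yv)$ for which the event occurs. By translation invariance,
\[
\vol(\mathcal U)=\int_{\yv^\perp+V}\vol\big\{(\omv_J,\alv)\in\R^\ell\times[0,1]^\ell\;\big|\;(\omv_J,\yv_0+\Ah_J\alv)\in\mathcal U\big\}\,d\yv_0 .
\]
Only points with $\norm{\yv_0}\leq M+\ell\leq2M$ contribute, and $\dim V\leq\ell$. It therefore suffices to fix $\yv_0$ and bound the integrand by $(M^C\sqrt\delta)^\ell$. Let $(\omv_J,\alv)$ belong to the set in the integrand, and let $(X,Z)$ be a corresponding $\delta$-saddle point.

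\emph{Idle kinds.} Restrict both players to $\xv_J=\zv_J=\mathbf0$. Setting these coordinates of $(X,Z)$ to zero gives an $M^C\delta$-saddle point of the restricted function, by the Lipschitz bound. The restricted function has the form
\[
L_0+\ip{\alv}{\Ah_J^\top\thv-\Ah_J^\top\etv},
\]
where $L_0$ depends on neither $\alv$ nor $\omv_J$. Apply Lemma~\ref{lem:iso} with $\xiv=\alv$, $\phi=-\Ah_J^\top\etv$ and $\psi=-\Ah_J^\top\thv$. Tightness says that $\zev=\pm\omv_J$ is within $\delta$ of $\phi$ or of $\psi$, where the kind fixes both choices. The lemma gives the required bound.

\emph{Busy kinds.} Let $\tilde L$ arise from $L^p$ by replacing $|x_j|$ with $s_1x_j$ and $|z_j|$ with $s_2z_j$ for $j\in J$. Use the shifted variables $\check\xv_J=\xv_J-\alv$ and $\check\zv_J=\zv_J-\alv$, and let them range over $[-B-1,B+1]^\ell$. The other variables keep their ranges. The shift removes $\alv$ from both $\yv-\Ah\xv$ and $\yv-\Ah\zv$. Up to a term that involves neither player,
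\[
\tilde L=L_0+\ip{\omv_J}{s_1\check\xv_J-s_2\check\zv_J},
\]
where again $L_0$ and its domain depend on neither $\alv$ nor $\omv_J$.

We claim that $(X,Z)$ is an $M^C\delta$-saddle point of $\tilde L$. Take any $(X',Z')$ in the new domain. Let $(X'',Z'')\in\cX\times\cZ$ arise from it by setting the unshifted coordinates $\xv_J',\zv_J'$ to zero. For $j\in J$, the coefficient of $z_j'$ in $\tilde L(X,Z')$ is $\ah_j^\top\etv-s_2\omega_j$. The coefficient of $x_j'$ in $\tilde L(X',Z)$ is $s_1\omega_j-\ah_j^\top\thv$. Both have modulus at most $\delta$. Using also $s_1x_j\leq|x_j|$ and $s_2z_j\leq|z_j|$, we obtain
\begin{align*}
\tilde L(X,Z')-M^C\delta&\leq\tilde L(X,Z'')\leq L^p(X,Z'')\leq L^p(X'',Z)+\delta\\
&\leq\tilde L(X'',Z)+\delta\leq\tilde L(X',Z)+M^C\delta .
\end{align*}
This proves the claim. Apply Lemma~\ref{lem:iso} with $\xiv=\omv_J$, $\phi=s_1\check\xv_J$ and $\psi=s_2\check\zv_J$. If $\xv_J$ is the specified small vector, then $\zev=-s_1\alv$ is within $\delta$ of $\phi$. Otherwise $\zev=-s_2\alv$ is within $\delta$ of $\psi$. The lemma again gives the required bound.
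\end{IEEEproof}

\subsection{Step 3: Count the Patterns in a Small Ball}

For $p\in\cP$, let $\cS(p,\epsilon)$ be the set of sign patterns of solutions of (\ref{eq:sys}) at points of $\cP$ within distance $\epsilon$ of $p$.

\begin{proposition}\label{prop:local}
For every $p\in\cP$, $\epsilon>0$ and integer $\ell\geq1$,
\[
\Prob\big(\cE\text{ and }|\cS(p,\epsilon)|>(4n+1)^{12(\ell-1)}\big)\leq\big(M^C\epsilon^{1/4}\big)^\ell .
\]
\end{proposition}
\begin{IEEEproof}
Work on the event in question. Encode a pattern by the truth values of the $4n$ statements $x_j>0$, $x_j<0$, $z_j>0$, $z_j<0$. By Fact~\ref{fact:sauer}, the patterns shatter a set of $12\ell-11$ statements. At least $3\ell-2$ of these have the same one of the four forms. We treat the form $x_j>0$. The other forms follow by changing a sign or by using $(\zv,\etv)$ in place of $(\xv,\thv)$.

We thus have a set $I$ of $3\ell-2$ columns with the following property. For every $T\subset I$ there is a solution $(X^T,Z^T)$, at a parameter within $\epsilon$ of $p$, such that $\{j\in I\mid x_j^T>0\}=T$. Define $\bm f^T\in\R^I$ by
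\[
f_j^T\coloneqq x_j^T+\ah_j^\top\thv^T-\omega_j .
\]
By (\ref{eq:sys}), $f_j^T>0$ for $j\in T$ and $f_j^T\leq0$ for $j\in I\setminus T$. For any $\gv\in\R^I$, the choice $T=\{j\mid g_j<0\}$ gives $\ip{\gv}{\bm f^T}\leq0$. By the separation theorem, some convex combination of the $\bm f^T$ is zero. Let $(X,Z)$ be the same combination of the $(X^T,Z^T)$.

By the Lipschitz bound, each $(X^T,Z^T)$ is a $\delta^2$-saddle point of $L^p$, where $\delta^2\coloneqq M^C\epsilon$. We may assume $\delta\leq1$. Since $L^p$ is convex-concave, $(X,Z)$ is also a $\delta^2$-saddle point. It inherits the constraints $|\ah_j^\top\thv|,|\ah_j^\top\etv|\leq\omega_j$. Comparing it with the points obtained by setting $x_j$ or $z_j$ to zero gives
\begin{equation}\label{eq:compl}
\omega_j|x_j|-x_j\ah_j^\top\thv\leq\delta^2,\qquad \omega_j|z_j|-z_j\ah_j^\top\etv\leq\delta^2 .
\end{equation}
For $j\in I$ we have $x_j=\omega_j-\ah_j^\top\thv\geq0$. The first inequality in (\ref{eq:compl}) then shows that this common value is at most $\delta$. By the second, either $|z_j|\leq\delta$, or $\sign(z_j)\ah_j^\top\etv$ is within $\delta$ of $\omega_j$.

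Every column in $I$ is therefore $\delta$-tight of one of three kinds, and $\ell$ of them have the same kind. Lemma~\ref{lem:tight} and a union bound give probability at most $12\binom n\ell(M^C\sqrt\delta)^\ell\leq(M^C\epsilon^{1/4})^\ell$.
\end{IEEEproof}

To finish, take $\epsilon=M^{-C'}$ with $C'$ sufficiently large. Since $n\leq M$, Prop.~\ref{prop:local} gives
\[
\E\big[|\cS(p,\epsilon)|^2\one_{\cE}\big]\leq1+\sum_{\ell\geq1}(4n+1)^{24\ell}\big(M^C\epsilon^{1/4}\big)^\ell\leq2 .
\]
The set $H\times[0,5M^2]^2$ is covered by $M^C\cov(H,\epsilon/2)$ balls of radius $\epsilon$ with centers in $\cP$. Lemma~\ref{lem:compact} and the triangle inequality in $L^2$ prove Thm.~\ref{thm:main}.

\section{Proof of Theorem \ref{thm:linear}}\label{sec:proof:linear}

Here constants may depend on $\rho,\gamma,\Gamma$, and $a\lesssim b$ means $a\leq Cb$. Put $\Lambda\coloneqq2\log(m+n)$. A prime denotes differentiation in $\lambda$. By Thm.~\ref{thm:generic}, the solution is almost surely unique, and exactly one coordinate is degenerate at each kink.

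For the lower bound, note that $\Pi\uv$ and $\vv$ tend to zero with $\lambda$ by (\ref{eq:opt}), so $\Am\xv\to\Pi\yv$. Almost surely, $\Pi\yv$ is not a combination of fewer than $\min\{m,n\}$ columns. Hence the support of $\xv$ eventually has size at least $k$. The path starts at zero and changes one coordinate per kink, which gives $K_k\geq k$.

For the upper bound, call a kink \emph{idle} if $x_j=z_j=0$ in the column $j$ of its degenerate coordinate, and \emph{busy} otherwise. We first bound the velocity of the path and then count the two types separately.

\subsection{Step 1: Bound the Velocity and the Range of $\lambda$}

Let $\cG_A$ be the event that $\norm{\av_j}\leq C\sqrt m$ for all $j$ and that every submatrix of at most $k$ columns has least singular value at least $c\sqrt m$. Let $\cG$ be the intersection of $\cG_A$ with the following events:
\begin{itemize}
\item $\norm{\yv}\leq C\sqrt m$, and $|\ip{\ev}{\av_j}|\leq C\sqrt\Lambda\norm{\av_j}$ for all $j$;
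\item no kink lies below $\lambda_0\coloneqq(m+n)^{-C}$.
\end{itemize}
For suitable constants, each of the three events fails with probability at most $1/(3m)$. For $\cG_A$, use Fact~\ref{fact:smin}, Gaussian tails and a union bound; the hypotheses on $k$ imply $\log n\leq m/\gamma$. For the second event, use Gaussian tails. For the third, apply Prop.~\ref{prop:local} with $p=(\mathbf0,0,0)$, $\ell=1$ and $\epsilon=\lambda_0/\rho$, conditionally on the column directions. Appx.~\ref{app:smoothed} verifies Assumption~\ref{as:main} and $\cE$ with $M=(m+n)^C$, outside an event of probability at most $M^{-1/4}$.

On $\cG$, Lemma~\ref{lem:opt} places all kinks in $I_0\coloneqq[\lambda_0,Cm]$, and
\begin{equation}\label{eq:range}
\int_{I_0}\frac{d\lambda}\lambda\lesssim\Lambda .
\end{equation}
On a piece with pattern $\sv$, differentiating the equalities in (\ref{eq:opt}) and taking the inner product with $\wv'$ gives
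\[
(1-\rho)\norm{\Am\xv'}^2+\rho\norm{\Am\zv'}^2=-\ip{\sv}{\wv'}=-\frac{\ip{\uv}{\Am\xv'}+\ip{\vv}{\Am\zv'}}\lambda .
\]
Suppose that the two active submatrices have at most $k$ columns and least singular value at least $c\sqrt m$. The middle expression is then at most $\sqrt{2k}\norm{\wv'}\lesssim\norm{\Am\xv'}+\norm{\Am\zv'}$. Using Lemma~\ref{lem:opt} for the last expression, we conclude that
\begin{equation}\label{eq:velocity}
\norm{\uv'}+\norm{\vv'}\lesssim1,\qquad \norm{\wv'}\lesssim m^{-1/2}\min\{1,\norm{\yv}/\lambda\}.
\end{equation}

\subsection{Step 2: Count the Idle Kinks}

Let $\uv^j(\lambda),\vv^j(\lambda)$ be the residuals for the same $\yv$ with column $j$ deleted. By uniqueness, $x_j=z_j=0$ if and only if $|\av_j^\top\uv^j|,|\av_j^\top\vv^j|\leq\lambda$. Condition on $\yv$ and on all columns except $\av_j$. Then $\av_j\sim N(\bv_j,\tau_j^2\bm I)$, where
\[
\tau_j^2=(1+x_{0j}^2)^{-1}\geq(1+\Gamma^2)^{-1},\qquad \bv_j=\tau_j^2x_{0j}(x_{0j}\av_j+\ev).
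\]
Let $\pi_j(\lambda)$ be the conditional probability that $(x_j,z_j)\neq(0,0)$, and put
\[
Q_j(\lambda)\coloneqq\Lambda^{3/2}\pi_j(\lambda)+\norm{\bv_j}^2+1/n .
\]
We have $\E\norm{\bv_j}^2\leq mx_{0j}^2$, and each support has size at most $m$ (Appx.~\ref{app:generic}). Therefore
\begin{equation}\label{eq:sumQ}
\sum_j\E Q_j(\lambda)\lesssim m\Lambda^{3/2}.
\end{equation}

For a fixed $\nuv\neq\mathbf0$ and $|t|\geq1/2$, put $\chi(t)\coloneqq(t-\bv_j^\top\nuv)/(\tau_j\norm{\nuv})$. Then $1/\norm{\nuv}\lesssim|\chi(t)|+\norm{\bv_j}$. So the conditional density $f_{\nuv}$ of $\av_j^\top\nuv$ satisfies
\begin{equation}\label{eq:density}
f_{\nuv}(t)\lesssim\varphi(\chi(t))\big(|\chi(t)|+\norm{\bv_j}\big).
\end{equation}
If moreover $\nuv\in\{\uv^j/\lambda,\vv^j/\lambda\}$ and $\big||t|-1\big|\leq1/\Lambda$, then
\begin{equation}\label{eq:Qbound}
\varphi(\chi(t))\big(1+|\chi(t)|+\norm{\bv_j}\big)^2\lesssim Q_j(\lambda).
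\end{equation}
Indeed, the left side is $O(\norm{\bv_j}^2)$ if $\norm{\bv_j}\geq1$. It is $O(1/n)$ if $\norm{\bv_j}<1$ and $|\chi(t)|>2\sqrt\Lambda$. In the remaining case, $\chi(t)$ is within $C/\sqrt\Lambda$ of $\chi_0\coloneqq\chi(\sign(t))$. Then
\[
\varphi(\chi(t))\lesssim\varphi(\chi_0)\lesssim(1+|\chi_0|)\int_{|\chi_0|}^\infty\varphi\lesssim\sqrt\Lambda\,\pi_j(\lambda),
\]
which proves (\ref{eq:Qbound}).

An idle kink of column $j$ is a zero of one of the four functions $\av_j^\top\uv^j\pm\lambda$, $\av_j^\top\vv^j\pm\lambda$. If it is counted by $K_k\one_{\cG}$, it lies on a piece of the reduced path where (\ref{eq:velocity}) applies and the relevant residual is nonzero. These pieces are determined by the conditioning. On them, the density of such a function at zero is $f_{\nuv}(\mp1)/\lambda$. Given that the function vanishes, the mean modulus of its derivative is $O(1+|\chi(\mp1)|+\norm{\bv_j})$ by (\ref{eq:velocity}). Fact~\ref{fact:rice} and (\ref{eq:range})--(\ref{eq:Qbound}) bound the expected number of these kinks by
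\[
C\sum_j\int_{I_0}\frac{\E Q_j(\lambda)}\lambda\,d\lambda\lesssim m\Lambda^{5/2}.
\]

\subsection{Step 3: Count the Busy Kinks}

Fix $j$. Condition on $\Am\in\cG_A$ and on the component of $\ev$ orthogonal to $\av_j$. Then $\yv=\yv_0+\alpha\av_j$, where $\alpha\sim N(0,\norm{\av_j}^{-2})$. Let $g$ be its density.

At a busy kink of column $j$, one of the adjacent patterns, say $\sv$, has both $x_j$ and $z_j$ nonzero. Adding the same number to $\alpha$, $x_j$ and $z_j$ leaves the residuals (\ref{eq:res}) unchanged. Hence, under the pattern $\sv$,
\[
x_j=\check x(\lambda)+\alpha,\qquad z_j=\check z(\lambda)+\alpha
\]
for affine functions $\check x,\check z$, and all other conditions in (\ref{eq:opt}) are independent of $\alpha$. For fixed $\lambda$, the values of $\alpha$ that produce $\sv$ form an interval $I(\sv,\lambda)$. If it is nonempty, it is a half-line when the two signs agree, and it has length $\Delta_j\coloneqq|x_j-z_j|$ when they differ. The kink occurs when $\alpha$ is an endpoint, which is $-\check x(\lambda)$ or $-\check z(\lambda)$.

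The velocity $\wv'$ depends only on $\Am$ and $\sv$. Call $(\sv,\lambda)$ \emph{slow} if both supports have size at most $k$ and $\norm{\wv'}\leq C\min\{m^{-1/2},1/\lambda\}$. By (\ref{eq:velocity}), a kink counted by $K_k\one_{\cG}$ has a slow pair $(\sv,\lambda)$, and it satisfies $|\alpha|\norm{\av_j}\leq C\sqrt\Lambda$. By a change of variables, the probability of such a kink at the endpoint $-\check x$ is at most
\[
\int g(-\check x(\lambda))\,|x_j'|\,d\lambda .
\]
The integral runs over those $\lambda\in I_0$ for which $(\sv,\lambda)$ is slow, $-\check x(\lambda)$ is an endpoint of a nonempty $I(\sv,\lambda)$, and $|\check x(\lambda)|\norm{\av_j}\leq C\sqrt\Lambda$. Within distance $(m\Lambda)^{-1/2}$ of such an endpoint, $g$ varies by a bounded factor. Thus
\[
g(-\check x(\lambda))\lesssim\Big(\sqrt{m\Lambda}+\frac{\one\{x_jz_j<0\}}{\Delta_j}\Big)\int_{I(\sv,\lambda)}g .
\]
The endpoint $-\check z$ is treated in the same way. Summing over $\sv$ and $j$, the expected number of busy kinks counted by $K_k\one_{\cG}$ is at most a constant times
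\begin{equation}\label{eq:flux}
\int_{I_0}\E\Big[\one_{\cG_A}\one_{\rm slow}\sum_{j:\,x_jz_j\neq0}\big(|x_j'|+|z_j'|\big)\Big(\sqrt{m\Lambda}+\frac{\one\{x_jz_j<0\}}{\Delta_j}\Big)\Big]d\lambda ,
\end{equation}
where all quantities now refer to the solution at $\lambda$. By the Cauchy--Schwarz inequality, the terms with $\sqrt{m\Lambda}$ contribute $O(m\sqrt\Lambda/\lambda)$ to the integrand.

It remains to treat opposite signs. Let $n_t$ be the number of $j$ with $x_jz_j<0$, $\Delta_j\leq t\lambda/m$ and $\norm{\av_j}\leq C\sqrt m$. We claim that
\begin{equation}\label{eq:tip}
\E n_t\lesssim m\Lambda^{3/2}t^2\qquad\text{for }0<t\leq t_0\coloneqq c/\Lambda .
\end{equation}
Apply monotonicity of the subdifferential in the columns other than $j$ to the full and the reduced solution. With (\ref{eq:fits}), this gives
\[
\norm{\uv-\uv^j}^2+\kappa\norm{\vv-\vv^j}^2\leq\norm{\av_j}\big(|x_j|\norm{\uv-\uv^j}+|z_j|\norm{\vv-\vv^j}\big).
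\]
Put $\thv=\uv^j/\lambda$ and $\etv=\vv^j/\lambda$. If $j$ is counted by $n_t$ and, say, $x_j>0>z_j$, it follows that
\begin{equation}\label{eq:near}
|\av_j^\top\thv-1|\leq Ct,\qquad|\av_j^\top\etv+1|\leq Ct,
\end{equation}
and $Ct\leq1/\Lambda\leq1/2$ if $c$ is small. In particular $\etv\neq\mathbf0$. By Lemma~\ref{lem:opt}, $\thv=\beta\etv+\thv_\perp$ with $\beta\geq1$ and $\thv_\perp\perp\etv$. Under the conditioning of Step 2, $\av_j^\top\etv$ and $\av_j^\top\thv_\perp$ are independent. Given the former, (\ref{eq:near}) confines the latter to an interval of length $2Ct$ inside $[1,\infty)$. This is impossible if $\thv_\perp=\mathbf0$, and otherwise has probability $O(t(1+\norm{\bv_j}))$ by (\ref{eq:density}). Applying (\ref{eq:density}) and (\ref{eq:Qbound}) to $\etv$, we find that (\ref{eq:near}) has conditional probability $O(t^2Q_j(\lambda))$. Now (\ref{eq:sumQ}) proves (\ref{eq:tip}).

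In the remaining part of the integrand of (\ref{eq:flux}), use $\norm{\wv'}\lesssim m^{-1/2}$. The columns with $\Delta_j>t_0\lambda/m$ contribute $O(m\Lambda/\lambda)$. For $t=2^{-i}t_0$, those with $t\lambda/(2m)<\Delta_j\leq t\lambda/m$ contribute at most
\[
\frac{C\sqrt m}{t\lambda}\,\E\sqrt{n_t}\lesssim\frac1\lambda\min\big\{m\Lambda^{3/4},\ m^{3/2}\Lambda^{3/2}t\big\}.
\]
Here we used $\E\sqrt{n_t}\leq\min\{\sqrt{\E n_t},\E n_t\}$, which holds because $n_t$ is a nonnegative integer. Use the first bound for the $O(\Lambda)$ scales with $t\geq1/m$ and the second for the others. The integrand of (\ref{eq:flux}) is then $O(m\Lambda^2/\lambda)$. Together with (\ref{eq:range}) and Step 2, this proves Thm.~\ref{thm:linear}.

\section{Conclusion}\label{sec:conclusion}

On smoothed data, a bounded family of observations of fixed dimension produces only polynomially many sGMC sign patterns with high probability, even when both tuning parameters vary freely. For fixed $\rho<1$, E-LARS almost surely passes correctly between the corresponding cells. For Gaussian matrices with bounded signal-to-noise ratio and fixed $\rho\in(0,1)$, the sparse part of a regularization path typically takes a nearly linear number of iterations.

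We have not determined the best constant in the exponent of Thm.~\ref{thm:smoothed}. Our bound in expectation excludes nearly square matrices. We also have no nearly linear bound for the final part of the path, where the support sizes approach $m$; there only the polynomial bound applies.

\appendices

\section{Known Facts}

\begin{fact}[\cite{sauer1972,shelah1972}]\label{fact:sauer}
If $\mathcal A\subset\{0,1\}^q$ has more than $\sum_{i=0}^D\binom qi$ elements, then it shatters some set of $D+1$ coordinates. That is, its projection onto these coordinates is surjective. This applies in particular if $|\mathcal A|>(q+1)^D$.
\end{fact}

\begin{fact}[\cite{chen2005}; see {\cite[Prop.~A.3]{halko2011}}]\label{fact:smin}
For $2\leq k\leq m$, the least singular value of an $m\times k$ standard Gaussian matrix is at most $t$ with probability at most $\big(e\sqrt m\,t/(m-k+1)\big)^{m-k+1}$.
\end{fact}

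\begin{fact}[Rice's formula {\cite[Ch.~3]{azais2009}}]\label{fact:rice}
Let $F$ be a Gaussian process on an interval $I$ with continuously differentiable paths and positive variance. Let $f_\lambda$ be the density of $F(\lambda)$. The expected number of zeros of $F$ is $\int_If_\lambda(0)\,\E\big[|F'(\lambda)|\,\big|\,F(\lambda)=0\big]\,d\lambda$.
\end{fact}

\section{Proof of Theorem \ref{thm:smoothed}}\label{app:smoothed}

Condition on the directions $\ah_j$. The lengths $r_j$ remain independent, with densities
\[
f(r)\propto r^{m-1}\exp\big(-(r-b)^2/(2\sigma_1^2)\big),\qquad r>0,
\]
for some $b=b(j)\in[-1,1]$. On $[r,r+\sigma_1^2/(r+2)]$ the density is at least $f(r)/e$, so $f(r)\leq e(r+2)/\sigma_1^2$. Since $f$ decreases beyond $1+\sqrt m$, we get $\sup f\leq e(3+\sqrt m)/\sigma^2$.

Let $M\geq P^{C_0}$ with $C_0$ large. Let $\cF_M$ be the event that $\cE$ holds and that the smallest nonzero singular value of $\Ah$ is at least $1/M$. Thm.~\ref{thm:main}, applied conditionally, gives an absolute constant $C_1$ with
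\begin{equation}\label{eq:L2}
\big(\E[N(H)^2\one_{\cF_M}]\big)^{1/2}\leq M^{C_1(d+1)} .
\end{equation}

Put $\nu\coloneqq\min\{m,|m-n|+1\}$. We claim that
\begin{equation}\label{eq:tail}
\Prob(\cF_M^c)\leq M^{-\nu/4}.
\end{equation}
First, $\Prob(r_j<1/M)\leq(\sigma M)^{-m}$. By Gaussian tails, the event that some $r_j>\sqrt M$ or that $\norm{\yv}>M$ has probability at most $M^{-m}$. Next, let $q=\min\{m,n\}$. Consider the $q$ columns of $\Am$ if $n\leq m$, and its $q$ rows otherwise. The distance of each of these vectors from the span of the others is at most $t$ with probability at most $(t/\sigma)^{|m-n|+1}$. The $q$th singular value of $\Am$ is at least the least such distance divided by $\sqrt q$. It is therefore below $M^{-1/2}$ with probability at most $q(\sqrt q/(\sigma\sqrt M))^{|m-n|+1}$. If none of these events occurs, then $\cF_M$ holds. This proves (\ref{eq:tail}) for large $C_0$.

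For (a), take $M=P^{C_0}(2/\delta)^4$ and combine (\ref{eq:L2}), (\ref{eq:tail}) and Markov's inequality.

For (b), suppose first that $\nu\geq8C_1(d+1)+8$, and put $M_i=2^iP^{C_0}$. The events $\cF_{M_i}$ increase to an event of probability one. By the Cauchy--Schwarz inequality,
\[
\E N(H)\leq M_0^{C_1(d+1)}+\sum_{i\geq0}M_{i+1}^{C_1(d+1)}M_i^{-\nu/8}\leq P^{C(d+1)} .
\]
Otherwise, the hypothesis on $|m-n|$ forces $m<8C_1(d+1)+8$. Almost surely all supports have size at most $m$, by (G1) below. Then $N(H)\leq(2n+1)^{2m}\leq P^{C(d+1)}$.

\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}

Outside a proper algebraic set of matrices, the following holds:
\begin{enumerate}[label=(G\arabic*)]
\item For every $\thv$, the columns with $|\av_j^\top\thv|=1$ are linearly independent.
\item For every $E$ with $1\leq|E|\leq m$ and every $\sv\in\{\pm1\}^E$, the vector $(\Am_E^\top\Am_E)^{-1}\sv$ exists and has no zero entry.
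\end{enumerate}
For (G1), it suffices that all sets of at most $m$ columns are independent and that $\det[\Am_E^\top,\sv]\neq0$ whenever $|E|=m+1$ and $\sv\in\{\pm1\}^E$. The entries in (G2) are rational functions that are nonzero for orthonormal columns. We work with such matrices only.

The residuals are unique by \cite[Thm.~1(a)]{zy}, so (G1) makes the solution unique. It is continuous in $(\yv,\lambda)$ by \cite[Thm.~2]{zy}. Let $E_1,E_2$ be the supports of $\xv,\zv$. The equalities in (\ref{eq:opt}) form a linear system for the nonzero coordinates. Its matrix has positive definite symmetric part, with diagonal blocks $(1-\rho)\Am_{E_1}^\top\Am_{E_1}$ and $\rho\Am_{E_2}^\top\Am_{E_2}$; the second block is absent if $\rho=0$. For a fixed pattern, the solution of this system and its correlations are therefore smooth in $(\Am,\yv)$.

\emph{Proof of (a).} Fix $\lambda$. We show that the data $(\Am,\yv)$ with two degenerate coordinates lie in finitely many submanifolds of codimension two. By Lemma~\ref{lem:opt}, there are three cases.

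\emph{Case 1: $\uv,\vv$ are linearly independent.} Put $\qv=\rho(\xv-\zv)$, so that $\vv=\Am\qv$ and $\qv\neq\mathbf0$. Let $\gv_1,\gv_2\in\R^n$ be arbitrary vectors that vanish on $E_1$ and $E_2$ respectively. Choose $\dot\vv$ and then $\dot\uv$ such that
\[
2\ip{\vv}{\dot\vv}=\ip{\gv_2}{\qv},\qquad\ip{\dot\uv}{\vv}+\ip{\uv}{\dot\vv}=\ip{\gv_1}{\qv}.
\]
These are exactly the compatibility conditions for a matrix $\dot\Am$ with
\[
\dot\Am\qv=\dot\vv,\qquad\dot\Am^\top\uv=\gv_1-\Am^\top\dot\uv,\qquad\dot\Am^\top\vv=\gv_2-\Am^\top\dot\vv .
\]
Put $\dot\yv=\dot\uv-\dot\vv+\dot\Am\xv$. In the direction $(\dot\Am,\dot\yv)$, the solution of the linear system has derivative zero, and $(\Am^\top\uv,\Am^\top\vv)$ has derivative $(\gv_1,\gv_2)$. Thus the correlations of the two degenerate coordinates have independent gradients.

\emph{Case 2: $\vv=\mathbf0$, or $\uv=\beta\vv$ with $\beta>1$.} Then $\norm{\Am^\top\vv}_\infty<\lambda$. So $\zv=\mathbf0$, and the degenerate coordinates belong to two different columns that do not enter the linear system. The gradient of $\av_j^\top\uv$ with respect to such a column $\av_j$ is $\uv\neq\mathbf0$, and with respect to the other column it is zero. The gradients are again independent.

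\emph{Case 3: $\uv=\vv\neq\mathbf0$.} Let $E=\{j\mid|\av_j^\top\uv|=\lambda\}$ and $\sv=\Am_E^\top\uv/\lambda$. Both supports lie in $E$, and $\yv=\Am\xv$. Hence
\[
\xv_E=(\Am_E^\top\Am_E)^{-1}\Am_E^\top\yv,\qquad \zv_E=\xv_E-(\lambda/\rho)(\Am_E^\top\Am_E)^{-1}\sv .
\]
The degenerate coordinates are zero entries of these vectors. By (G2) they lie in different columns, so they impose two independent affine conditions on $\yv$.

Consequently, the semialgebraic set of $(\Am,\yv,\hv,\lambda)$ with $(\hv,\lambda)\in\cT$ and two degenerate coordinates has codimension at least two. For almost every $(\Am,\yv)$, its fiber in $\cT$ has dimension at most $d-2$.

\emph{Proof of (b).} By continuity, a nondegenerate coordinate keeps its sign in a neighborhood of the point. So exactly one coordinate is degenerate there. Nearby, that coordinate is either zero or has the sign of its correlation, and only two patterns can occur. One belongs to the given cell. Since this cell is convex and the point is on its boundary, the other pattern occurs on a relatively open set arbitrarily close to the point. It therefore defines a cell, and it is the output of the update.

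\end{document}
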